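\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{Confidence sequences of optimal width\\ for sampling without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N$ bounded numbers are revealed in random order, and that we want intervals
which cover their mean at all times with probability $1-\alpha$. We construct such a
confidence sequence (CS) from the large deviation rate function of sampling without
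replacement. It is valid in finite samples for every bounded population, needs no tuning,
and has optimal width to first order. When $\log(1/\alpha)\gg\log\log N$, its expected width
matches that of the best \emph{fixed-time} interval up to a factor $1+\eps$ and an additive
$O_\eps(1/N)$, uniformly over times and over the distribution that generates the population.
For larger $\alpha$ it pays an iterated logarithm, whose constant we show cannot be lowered.
We also prove that every betting CS, including the Hoeffding- and empirical-Bernstein-type
CSs of Waudby-Smith and Ramdas under any tuning, is wider than ours by an unbounded factor on
an explicit family of populations.
\end{abstract}

\section{Introduction}

An auditor who inspects records in random order would like to stop as soon as their mean
$\mu$ is known well enough. A $(1-\alpha)$-\emph{confidence sequence} (CS)
\cite{DR67,HRMS21} permits this: it is a sequence of sets $C_t$, each computed from the first
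$t$ observations, such that
\[
\Pr(\exists t:\ \mu\notin C_t)\le\alpha .
\]
When the observations are drawn without replacement (WoR), it is natural to ask for a CS that
\begin{enumerate}[(a)]
\itemsep0em
\item is valid for every bounded population and has nothing to tune;
\item exploits WoR sampling fully, from the first draws to the last few;
\item cannot be shortened appreciably by any other valid method.
\end{enumerate}

Building on Serfling \cite{Ser74} and Bardenet and Maillard \cite{BM15}, Waudby-Smith and
Ramdas \cite{WR20} gave a prior-posterior-ratio CS for categorical populations, and
Hoeffding- and empirical-Bernstein-type CSs for bounded ones (their Theorems 3.1 and 3.2).
They later sharpened the latter two by betting \cite{WR24}. More recent progress mostly
concerns a fixed sample size. Martinez-Taboada and Ramdas \cite{MR26} designed bets that
attain the width given by the central limit theorem, and Rodr\'iguez \cite{Rod26} adapted
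Gaffke's interval, with gains at small sampling fractions. Closest to us, Shekhar and Ramdas
\cite{SR26} inverted the WoR rate function for populations on a known alphabet of $k$ values.
Their fixed-time interval uses the threshold $\log(2/\alpha)+2(k+1)\log(N+1)$, and is optimal
up to constants when $\log(1/\alpha)\gg k\log N$.

We show that this rate function yields a CS for \emph{arbitrary} bounded populations, with a
threshold asymptotic to $\log(1/\alpha)+\log\log N$. This CS has properties (a) and (b), and
it has (c) to first order. We also show that no betting strategy has property (c). The
improvement over \cite{WR20,WR24} therefore cannot be obtained by choosing better bets.

\textbf{Outline.} Section~\ref{sec:tool} states the underlying time-uniform inequality.
Section~\ref{sec:cs} builds the CS and gives closed-form relaxations.
Section~\ref{sec:lower} contains the lower bounds and the comparison with betting.
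Proofs are in the appendices.

\subsection{Notation and the sampling model}

After rescaling, the population is a fixed list $x_1,\dots,x_N\in[0,1]$ with mean $\mu$, and
$X_1,\dots,X_N$ is a uniformly random ordering of it. A procedure is \emph{valid} if it has the
stated coverage for every such list. Let $\F_t:=\sigma(X_1,\dots,X_t)$. The first $t$ draws
have empirical distribution $\widehat P_t$, whose mean and variance are $\bar X_t$ and
$\widehat\sigma_t^2$. For a time $1\le n<N$ put
\[
\beta:=\frac nN,\qquad r:=N-n,\qquad s:=\log\frac Nr,\qquad v:=\frac{nr}{N},\qquad o:=\frac nr,
\]
with a subscript when the time needs to be shown. Distributions on $[0,1]$ are taken to have
finite support, of any size. We write $P_x$ for the mass of $P$ at $x$ and $\bar P$ for its
mean. The width $|C|$ of a set is its diameter, and $\KL$, $\kl$ and $H$ denote relative
entropy, binary relative entropy and binary entropy.

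\section{A time-uniform inequality for the WoR rate function}\label{sec:tool}

The term $k\log N$ in \cite{SR26} comes from counting empirical distributions. We avoid
counting by comparing uniform sampling with a one-parameter family of biased designs.

\subsection{The Wallenius likelihood ratio}

For $c\ge0$, give item $i$ an independent exponential clock of rate $1+cx_i$, and let $\pi_c$
be the law of the set of the first $n$ items to ring. This is the design of Wallenius
\cite{Wal63} and Chesson \cite{Che76}. Conditioning on the first ring outside $S$ gives
\begin{equation}\label{eq:wal}
\pi_c(S)=\int_0^\infty Te^{-\theta T}\prod_{i\in S}\bigl(1-e^{-\theta(1+cx_i)}\bigr)\,d\theta,
\qquad T:=\sum_{j\notin S}(1+cx_j).
\end{equation}
Hence the likelihood ratio $W_c(S):=\binom Nn\pi_c(S)$ depends only on the sampled values and
on $\mu$. It obeys Markov's inequality even if $c$ is chosen after seeing the sample.

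\begin{proposition}[Maximal inequality for the Wallenius ratio]\label{prop:wal}
If $S$ is a uniformly random $n$-subset of $\{1,\dots,N\}$, then
$\Pr(\exists c\ge0:\ W_c(S)\ge z)\le1/z$ for every $z>0$.
\end{proposition}

This is a WoR counterpart of the inequality of Ming et al.\ \cite{Ming26} for the best
constant bet on independent e-values. As there, the mechanism is a maximal inequality of
demimartingale type \cite{NW82}. The proof is in Appendix~\ref{app:wal}.

\subsection{Rate intervals}

If the sample has distribution $P$ and the unseen items have distribution $R$, the population
has distribution $Q:=\beta P+(1-\beta)R$. The large deviation cost of this split
\cite{DZ,SR26} is
\[
D_n(P,R):=n\,\KL(P\|Q)+r\,\KL(R\|Q).
\]
Following \cite{SR26}, we collect the population means that can be reached at cost $\ell$:
\[
I_n(P,\ell):=\bigl\{\beta\bar P+(1-\beta)\bar R:\ D_n(P,R)\le\ell\bigr\},
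\qquad w_n(P,\ell):=|I_n(P,\ell)|.
\]
Here $R$ may charge values that have not been observed. The set $I_n(P,\ell)$ is a compact
interval containing $\bar P$, and it can be computed from a two-variable dual problem
(see \cite{SR26} and \eqref{eq:dual}).

\begin{theorem}[Time-uniform coverage of rate intervals]\label{thm:tool}
For every population in $[0,1]^N$, every $1\le n<N$ and every $\ell\ge1$,
\[
\Pr\bigl(\exists t\in\{n,\dots,N\}:\ \mu\notin I_n(\widehat P_t,\ell)\bigr)
\le 2\kappa_n(\ell)\,e^{1-\ell},
\qquad \kappa_n(\ell):=1+\sqrt{8\ell\min\{1,\ell/v_n\}} .
\]
\end{theorem}

Since $\kappa_n(\ell)\le1+\sqrt{8\ell}$, neither $N$ nor the number of distinct values enters
the bound. The proof, in Appendix~\ref{app:tool}, shows that a large value of the rate
function forces a large Wallenius ratio. It then passes from time $n$ to all later times by a
reverse submartingale argument, as in \cite{BM15,ManR23}.

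\section{Confidence sequences for bounded populations}\label{sec:cs}

\subsection{A CS with no tuning parameters}

We apply Theorem~\ref{thm:tool} on a geometric grid, as in the stitching method of
\cite{DR67,HRMS21}. The grid is geometric in the sampling odds $o_t=t/(N-t)$. For $N\ge16$ and
$\alpha\in(0,1)$, set
\[
L_0:=\log(1/\alpha),\qquad L:=L_0+\log\log N,\qquad \ell_\star:=L+\tfrac32\log L+5 .
\]
Let $n_1:=1$, and let $n_{k+1}$ be the first time $t<N$, if any, with
$o_t>e^{1/L}o_{n_k}$. Write $n(t)$ for the last grid point not exceeding $t$, and define
\begin{equation}\label{eq:cs}
C_t:=I_{n(t)}(\widehat P_t,\ell_\star)\quad(t<N),\qquad C_N:=\{\bar X_N\}.
\end{equation}

\begin{theorem}[A rate-function CS for sampling WoR]\label{thm:main}
For every population in $[0,1]^N$, the sequence \eqref{eq:cs} is a $(1-\alpha)$-CS for $\mu$.
For every $t<N$ and on every sample path,
\begin{equation}\label{eq:dilate}
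C_t-\bar X_t\ \subseteq\ e^{1/L}\bigl(I_t(\widehat P_t,\ell_\star)-\bar X_t\bigr).
\end{equation}
If the population has empirical distribution $P$, or consists of i.i.d.\ draws from $P$, then
\begin{equation}\label{eq:width}
\E|C_t|\ \le\ e^{1/L}\,\frac{\ell_\star}{L}\;w_t(P,L)\qquad\text{for all }t<N.
\end{equation}
\end{theorem}

The factor in front of $w_t(P,L)$ tends to one when $N\to\infty$ or $\alpha\to0$. Unlike the
bounded-population CSs of \cite{WR20,WR24}, $C_t$ does not depend on the order of the first
$t$ draws. The proof is in Appendix~\ref{app:main}. It also shows that if we only monitor
times $t_1\le t\le t_2<N$ and start the grid at $t_1$, then $\log\log N$ may be replaced by
$\log(3+\log(o_{t_2}/o_{t_1}))$. For a fixed range of sampling fractions, this does not grow
with $N$.

\subsection{Hoeffding- and empirical Bernstein-type bounds}

Relaxing \eqref{eq:dilate} gives closed forms, which are proved in Appendix~\ref{app:closed}.
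Let $\widehat d_t:=\max_{i\le t}|X_i-\bar X_t|$.

\begin{corollary}[Closed-form CSs]\label{cor:closed}
For every $t<N$, every $m\in C_t$ satisfies both
\begin{align}
|m-\bar X_t|&\le e^{1/L}\sqrt{\frac{\ell_\star}{2}\Bigl(\frac1t-\frac1N\Bigr)},\label{eq:H}\\
|m-\bar X_t|&\le e^{1/L}\left[\widehat\sigma_t\sqrt{2\ell_\star\Bigl(\frac1t-\frac1N\Bigr)}
+\ell_\star\max\Bigl\{\frac{\widehat d_t}{t},\ \frac1{Ns_t}\Bigr\}\right].\label{eq:EB}
\end{align}
In particular, with probability at least $1-\alpha$, both hold for $m=\mu$ at all $t<N$.
\end{corollary}

These are the counterparts of Theorems 3.1 and 3.2 of \cite{WR20}. They carry the finite
population correction $1-t/N$ at all times, with no $\lambda$-sequence to choose. The last
term of \eqref{eq:EB} is at most $\ell_\star/t$, and it can be much smaller. The \emph{observed}
spread is divided by $t$, whereas the \emph{assumed} range is divided by
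$Ns_t=N\log\frac N{N-t}$.

\section{How narrow can a confidence sequence be?}\label{sec:lower}

The first two lower bounds below hold for all valid procedures. In them the population is drawn
at random, so that we need not consider procedures tailored to one list of numbers. The target
is still the mean of the realized population. The third bound concerns betting and uses a
fixed population.

\subsection{Comparison with all fixed-time intervals}

\begin{theorem}[Lower bound at each time]\label{thm:fixed}
For every $\eps\in(0,1)$ there are $\alpha_0>0$ and $K<\infty$, depending only on $\eps$, such
that the following holds. Let $\alpha\le\alpha_0$ and $1\le t<N$, and let $C'_t$ be a valid
$(1-\alpha)$ confidence set at the single time $t$. If the population consists of i.i.d.\
draws from any $P$, then
\[
\E|C'_t|\ \ge\ (1-\eps)\,w_t(P,L_0)-K/N .
\]
\end{theorem}

The proof in Appendix~\ref{app:fixed} is a change of measure, as in \cite{SR23,SR26}. Because
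$w_t(P,\cdot)$ is concave and vanishes at zero, $w_t(P,L)\le(L/L_0)w_t(P,L_0)$. Combining this
with \eqref{eq:width} shows that continuous monitoring is free to first order at small
$\alpha$.

\begin{corollary}\label{cor:free}
For every $\eps>0$ there is $K$ such that, whenever $N\ge16$ and
$\log(1/\alpha)\ge K\log\log N$,
\[
\E|C_t|\le(1+\eps)\,\E|C'_t|+K/N
\]
for all $t$, $P$ and $C'_t$ as in Theorem~\ref{thm:fixed}.
\end{corollary}

The competitor $C'_t$ may be designed with knowledge of $t$ and $P$. As $K$ is uniform, the
corollary covers nearly Gaussian samples, rare values and exponentially small $\alpha$ alike.

\subsection{The iterated logarithm is necessary}

For larger $\alpha$, the term $\log\log N$ in $L$ matters. Give time $t$ the weight
$1/v_t=1/t+1/(N-t)$, which is the uniform measure on the log-odds scale. The total weight is
asymptotic to $2\log N$.

Fix $P$ with variance $\sigma^2>0$, and let $P^\theta_x\propto e^{\theta x}P_x$. Draw $\theta$
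uniformly from $[-1/\log N,\,1/\log N]$, and then draw the population i.i.d.\ from $P^\theta$.
Its empirical distribution converges to $P$. Put
\[
\omega_t:=\sigma\sqrt{2L\,(1/t-1/N)} .
\]

\begin{theorem}[Lower bound across times]\label{thm:lil}
Let $N\to\infty$, with $\alpha$ fixed or varying subject to $L=N^{o(1)}$. For each $N$ let
$(C'_t)$ be a valid $(1-\alpha)$-CS. For every $\eps\in(0,1)$, the times $t$ at which
\begin{equation}\label{eq:short}
\Pr\bigl(|C'_t|\le2(1-\eps)\omega_t\bigr)\ge\alpha+\eps
\end{equation}
have total weight $o(\log N)$.
\end{theorem}

In the same setting, \eqref{eq:EB} gives $|C_t|\le(2+o_P(1))\,\omega_t$ whenever
$v_t/L\to\infty$, which excludes only times of weight $o(\log N)$. So the leading constant of
our CS is optimal at almost every scale, both early and late in the sampling. The term
$\alpha$ in \eqref{eq:short} allows for a CS that is very short on the event where it fails.
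The proof in Appendix~\ref{app:lil} adds up errors over separated scales, an idea that goes
back to Farrell \cite{Far64}.

\subsection{Comparison with all betting strategies}

For a candidate mean $m$, let $m_k:=(Nm-\sum_{i<k}X_i)/(N-k+1)$ be the implied mean of the
items left before draw $k$. A \emph{betting process} is a product
$M_t(m)=\prod_{k\le t}g_k(X_k)$. Here $g_k\ge0$ may depend on $m,N,\alpha$ and
$X_1,\dots,X_{k-1}$, and it satisfies $\int g_k\,dF\le1$ for every distribution $F$ on $[0,1]$
with mean $m_k$. A \emph{betting CS} is any sequence with
\[
C'_t\supseteq\Bigl\{m:\ m_{t+1}\in[0,1],\ \max_{i\le t}M_i(m)<1/\alpha\Bigr\}.
\]
Mixtures of betting processes are betting processes. The supermartingale proofs of
Theorems 3.1 and 3.2 of \cite{WR20} use only the range and the conditional mean of each draw,
so those CSs are betting CSs for every predictable $\lambda$-sequence. So are the WoR CSs of
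\cite{WR24} and the sets obtained from the non-randomized bets of \cite{MR26}. Running
intersections are included.

\begin{theorem}[Betting loses an unbounded factor]\label{thm:bet}
Let $\alpha\le0.05$ and let $N$ be even. Let $t=N-r$, where $r\ge L_0$ and
$s=\log(N/r)\ge8$. Suppose that half of the population equals $0$ and half equals
$\eta:=\sqrt{L_0/r}\,/s$. Then every betting CS satisfies
\[
\Pr\Bigl(|C'_t|\ge\frac{L_0}{40N\log s}\Bigr)\ge0.45,
\qquad\text{whereas}\qquad |C_t|\le\frac{20L}{Ns}\ \text{ on every sample path.}
\]
\end{theorem}

For fixed $\alpha$ and $r=\lfloor\sqrt N\rfloor$, the ratio of the two bounds has order
$\log N/(\log\log N)^2$. For $\alpha\le1/\log N$ it is at least $s/(1600\log s)$, which exceeds
any given constant at a fixed sampling fraction close enough to one. The bettor may even know
the population. The source of the loss is that a bet must be fair against a law that starts to
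produce ones late in the sampling. A fixed population that contained ones would probably have
revealed them earlier, and $C_t$ uses this fact. The proof is in Appendix~\ref{app:bet}.

\section{Summary}

A maximal inequality for Wallenius likelihood ratios gives time-uniform control of the WoR rate
function for every bounded population. The resulting CS has optimal width to first order, in
the senses of Corollary~\ref{cor:free} and Theorem~\ref{thm:lil}, and no betting CS stays
within a constant factor of it on all populations.

The coverage guarantee is nonasymptotic, but the lower-order terms of $\ell_\star$ are
conservative. For $N=1000$ and $\alpha=0.05$ we have $L\approx4.9$ and
$\ell_\star\approx12.3$. We do not claim that $C_t$ is shorter than a well-tuned earlier CS at
such sizes, or that it improves on \cite{MR26} at one planned time with $\alpha$ and $P$ fixed.
A user who wants both guarantees can split $\alpha$ and intersect the two sets.

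\appendix

\section{Proofs of the upper bounds}

\subsection{Proof of Proposition~\ref{prop:wal}}\label{app:wal}

For $n$-subsets, write $S\preceq S'$ if there is a bijection from $S\setminus S'$ to
$S'\setminus S$ that does not decrease the values $x_i$. Let $\xi_0,\dots,\xi_N$ be independent
standard exponentials.

\paragraph{Step 1: $W_c$ increases with $S$.}
By \eqref{eq:wal}, $\pi_c(S)=\Pr(\max_{i\in S}\xi_i/(1+cx_i)<\xi_0/T)$. Passing from $S$ to
$S'\succeq S$ raises the rates inside the set and lowers $T$. Hence $W_c(S)\le W_c(S')$.

\paragraph{Step 2: $\pi_c$ increases with $c$.}
Let $S_c$ consist of the $n$ indices with the smallest $\xi_i/(1+cx_i)$. If $c<c'$,
$i\in S_c\setminus S_{c'}$ and $j\in S_{c'}\setminus S_c$, then almost surely
\[
\frac{1+cx_j}{1+cx_i}<\frac{\xi_j}{\xi_i}<\frac{1+c'x_j}{1+c'x_i},
\]
which forces $(c'-c)(x_j-x_i)>0$. Thus $S_c\preceq S_{c'}$, and $\pi_c(A)\le\pi_{c'}(A)$ for
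every family $A$ that is upward closed under $\preceq$.

\paragraph{Step 3: telescoping.}
There are finitely many subsets, so it suffices to consider finitely many values
$c_1<\dots<c_k$. Let $A_0:=\emptyset$ and $A_j:=\{S:\max_{i\le j}W_{c_i}(S)\ge z\}$. These
families are upward closed by Step 1. On $A_j\setminus A_{j-1}$ we have $W_{c_j}\ge z$, so with
$c_0:=0$,
\[
z\Pr(S\in A_j\setminus A_{j-1})\le\pi_{c_j}(A_j)-\pi_{c_j}(A_{j-1})
\le\pi_{c_j}(A_j)-\pi_{c_{j-1}}(A_{j-1}).
\]
Summing over $j$ gives $z\Pr(S\in A_k)\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:tool}}\label{app:tool}

The function $D_n$ is jointly convex. Any mass of $R$ outside the support of $P$ can be split
between $0$ and $1$ without changing $\bar R$ and, by data processing, without increasing
$D_n$. The extrema over $R$ below are therefore attained on a finite simplex. Also,
\begin{equation}\label{eq:sep}
D_n(P,R)=\sum_x\Bigl(nP_x\log\frac{P_x}{Q_x}+rR_x\log\frac{R_x}{Q_x}\Bigr),
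\qquad \frac{\partial D_n}{\partial R_x}=r\log\frac{R_x}{Q_x}\le rs ,
\end{equation}
where the derivative equals $rs$ if $P_x=0$. Each summand is a nonnegative convex function of
$R_x$ that vanishes at $R_x=P_x$. We need two lemmas.

\begin{lemma}\label{lem:kkt}
Let $y>0$, and let $R$ minimize $\bar R$ subject to $D_n(P,R)\le y$. Either $R=\delta_0$, or
$D_n(P,R)=y$ and there is $h(x)=a+bx$, with $a\ge0$ and $b>0$, such that
$(1-\beta)R_x/Q_x=e^{-h(x)}$ whenever $Q_x>0$.
\end{lemma}

\begin{proof}
Work on a finite set containing $0$ and the supports of $P$ and $R$. Since $D_n(P,P)=0<y$,
Slater's condition gives $\nu\ge0$ such that $R$ minimizes $\bar R+\nu D_n(P,R)$ and
$\nu(D_n(P,R)-y)=0$. If $\nu=0$, then $R=\delta_0$. Otherwise put $b:=1/(r\nu)$. The derivative
in \eqref{eq:sep} is $-\infty$ if $R_x=0<P_x$, so $R$ and $Q$ have the same support. By
optimality, $r^{-1}\partial D_n/\partial R_x+bx$ equals a constant $s-a$ on that support, and
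is at least $s-a$ elsewhere. This gives the formula for $R_x/Q_x$. Taking $x=0$ and using
\eqref{eq:sep} gives $a\ge0$.
\end{proof}

\begin{lemma}\label{lem:concave}
For each $\theta>0$, the function $k_\theta(q):=\kl\bigl(q,\,1-(1-q)^\theta\bigr)$ is concave on
$[0,1)$.
\end{lemma}

\begin{proof}
Put $p:=1-q$ and $\zeta:=\theta qp^{\theta-1}/(1-p^\theta)$. Then
$k_\theta(q)=q\log q-q\log(1-p^\theta)+(1-\theta)p\log p$. This is continuous at $0$, and
differentiating twice gives
\[
k_\theta''(q)=\frac{1-\zeta}{q}\Bigl(\frac{1-\theta q}{p}-\zeta\Bigr).
\]
For $\theta\ge1$, the mean value theorem gives
$\theta qp^{\theta-1}\le1-p^\theta\le\theta q$, and so
$1\ge\zeta\ge p^{\theta-1}\ge(1-\theta q)/p$. For $\theta\le1$ all these inequalities are
reversed. In both cases $k_\theta''\le0$.
\end{proof}

Define $J(P):=\min\{D_n(P,R):\beta\bar P+(1-\beta)\bar R\le\mu\}$, with
$\min\emptyset=\infty$. This is a convex function of $P$, and $\mu<\min I_n(P,y)$ if and only if
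$J(P)>y$. We first bound the tail of $J(\widehat P_n)$ and then extend the bound to $t\ge n$.

\paragraph{Step 1: choosing a Wallenius design.}
Suppose that $J(\widehat P_n)>y>0$. Let $S$ be the set of sampled indices and $\rho$ the true
mean of the unsampled items. Take $R$ as in Lemma~\ref{lem:kkt} with $P=\widehat P_n$. Then
$\bar R>\rho\ge0$, so the second case of the lemma applies. The rates
$h(x_i)+b(\bar R-\rho)$ are proportional to $1+cx_i$ for some $c>0$. They are at least
$h(x_i)$, and their sum outside $S$ is $rh(\bar R)$. Rescaling all rates leaves $\pi_c$
unchanged, so \eqref{eq:wal} gives
\begin{equation}\label{eq:two}
\pi_c(S)\ge rh(\bar R)\int_0^\infty e^{G(\theta)}d\theta
\quad\text{and}\quad \pi_c(S)\ge e^{G(1)},
\end{equation}
where $G(\theta):=\sum_{i\le n}\log(1-e^{-\theta h(X_i)})-\theta rh(\bar R)$. For the second
bound, restrict \eqref{eq:wal} to $\theta\ge1$ and note that the product increases with
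$\theta$.

\paragraph{Step 2: bounding its likelihood ratio.}
Let $q_x:=1-e^{-h(x)}$. By Lemma~\ref{lem:kkt}, $nP_x=NQ_xq_x$ and $rR_x=NQ_x(1-q_x)$. It
follows that $\sum_xQ_xq_x=\beta$ and $y=NH(\beta)-N\sum_xQ_xH(q_x)$. Since $h$ is affine,
\begin{align*}
G(\theta)&=N\sum_xQ_x\Bigl[q_x\log\bigl(1-(1-q_x)^\theta\bigr)+(1-q_x)\,\theta\log(1-q_x)\Bigr]\\
&=y-NH(\beta)-N\sum_xQ_xk_\theta(q_x)\\
&\ge y-NH(\beta)-Nk_\theta(\beta)\ =\ y+n\log(1-e^{-\theta s})-r\theta s ,
\end{align*}
by Lemma~\ref{lem:concave} and Jensen's inequality. We have
$rs\int_0^\infty(1-e^{-\theta s})^ne^{-r\theta s}d\theta=1/\binom Nn$. Moreover
$h(\bar R)=\sum_xR_xh(x)=s-\KL(R\|Q)\ge s-y/r$, and $rs\ge v$. The first bound in
\eqref{eq:two} therefore gives $W_c(S)\ge e^y(1-y/v)$. The second gives
$W_c(S)\ge e^y/\sqrt{8v}$, because $G(1)=y-NH(\beta)$ and
$\binom Nn\ge e^{NH(\beta)}/\sqrt{8v}$ \cite[Lemma 17.5.1]{CT}.

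By Proposition~\ref{prop:wal}, $\Pr(J(\widehat P_n)>y)\le\kappa e^{-y}$ with
$\kappa:=\min\{1/(1-y/v)_+,\sqrt{8v}\}$. This number satisfies $\kappa-1\le\kappa y/v$ and
$\kappa^2\le8v$. Hence $\kappa-1\le y\sqrt{8/v}$ and $\kappa(\kappa-1)\le8y$, so that
\begin{equation}\label{eq:fixedtail}
\Pr\bigl(J(\widehat P_n)>y\bigr)\le\kappa_n(y)\,e^{-y}\qquad\text{for all }y>0 .
\end{equation}

\paragraph{Step 3: all later times.}
For $t\ge n$ we have $\widehat P_t=\E[\widehat P_n\mid X_{t+1},\dots,X_N]$. By convexity,
$(J(\widehat P_t)-\ell+1)_+$ is a nonnegative reverse submartingale on $n\le t\le N$. Doob's
maximal inequality and \eqref{eq:fixedtail} give
\[
\Pr\bigl(\exists t\ge n:J(\widehat P_t)>\ell\bigr)\le\E\bigl(J(\widehat P_n)-\ell+1\bigr)_+
\le\int_{\ell-1}^\infty\kappa_n(y)e^{-y}dy\le\kappa_n(\ell)\,e^{1-\ell}.
\]
The last step is Jensen's inequality, since $\kappa_n$ is concave and the density
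$e^{\ell-1-y}$ on $(\ell-1,\infty)$ has mean $\ell$. The reflection $x\mapsto1-x$ handles the
upper endpoint. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: coverage.}
Since $N\ge16$, we have $L\ge1$ and $\ell_\star\le6L$, so $\kappa_n(\ell_\star)\le8\sqrt L$. The
log-odds span an interval of length less than $2\log N$, so there are at most
$1+2L\log N\le2.4L\log N$ grid points. By Theorem~\ref{thm:tool}, the probability of ever
missing $\mu$ is at most
\[
2.4L\log N\cdot16\sqrt L\cdot\frac{\alpha\,e^{-4}}{L^{3/2}\log N}<\alpha .
\]

\paragraph{Step 2: the inclusion \eqref{eq:dilate}.}
Let $n=n(t)$ and $P=\widehat P_t$. The quantity $D_t(P,R)$ is the minimum of
$t\,\KL(P\|Q')+(N-t)\KL(R\|Q')$ over distributions $Q'$, and hence
$D_t(P,R)\le(t/n)D_n(P,R)$. Suppose that $R$ witnesses $m\in C_t$, and let
$R':=(n/t)R+(1-n/t)P$. By convexity, $D_t(P,R')\le(n/t)D_t(P,R)\le\ell_\star$. So $R'$
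witnesses a point $m'\in I_t(P,\ell_\star)$ with
\[
m'-\bar P=\frac{N-t}{N}\cdot\frac nt\,(\bar R-\bar P)=\frac{o_n}{o_t}\,(m-\bar P).
\]
As $o_t/o_n\le e^{1/L}$ and $I_t(P,\ell_\star)$ is an interval containing $\bar P$, the
inclusion follows.

\paragraph{Step 3: expected width.}
By joint convexity of $D_t$, the upper endpoint of $I_t(P,\ell)$ is concave in $(P,\ell)$ and
the lower endpoint is convex. Thus $w_t$ is jointly concave, and $w_t(P,0)=0$. In both settings
of the theorem $\E\widehat P_t=P$, so
$\E\,w_t(\widehat P_t,\ell_\star)\le w_t(P,\ell_\star)\le(\ell_\star/L)\,w_t(P,L)$. \qed

\subsection{Proof of Corollary~\ref{cor:closed}}\label{app:closed}

By \eqref{eq:dilate}, it suffices to bound $|m-\bar P|$ for $m=\bar Q\in I_n(P,\ell)$. Since
$\bar R-m=(n/r)(m-\bar P)$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\ell\ge2n(\bar P-m)^2+2r(\bar R-m)^2=\frac{2(\bar P-m)^2}{1/n-1/N}.
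\end{equation}
This relaxation also appears in \cite{SR26}, and it proves \eqref{eq:H}.

Next let $\phi(z):=\log(e^z-1)$, and let $h$ be affine and positive on $[0,1]$. Expanding the
inequality $N\sum_xQ_x\,\kl(\beta P_x/Q_x,\,1-e^{-h(x)})\ge0$ gives
\begin{equation}\label{eq:dual}
D_n(P,R)\ge n\sum_xP_x\,\phi(h(x))-Nh(m)+NH(\beta).
\end{equation}
The right side vanishes for $h\equiv s$. We have $\phi''(z)=-1/(4\sinh^2(z/2))$ and
$\phi''(s)=-(1-\beta)/\beta^2$. Let $|u|<\beta\le s$. Convexity of $\sinh$ on $[0,\infty)$ and
the bound $\frac12\coth(s/2)\le1/\beta$ give
$\sinh((s+u)/2)\ge(1-|u|/\beta)\sinh(s/2)$. Integrating twice,
\[
\phi(s+u)\ge\phi(s)+u\phi'(s)-\frac{1-\beta}{\beta^2}\cdot\frac{u^2}{2(1-|u|/\beta)} .
\]
Let $P$ have variance $\sigma^2$ and largest absolute deviation $d$ from its mean. Put
$V:=N^2\sigma^2(1/n-1/N)$ and $B:=\max\{d/\beta,1/s\}$. For $|b|<1/B$, the choice
$h(x)=s+b(x-\bar P)$ in \eqref{eq:dual} yields
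\[
\ell\ge Nb(\bar P-m)-\frac{b^2V}{2(1-|b|B)} .
\]
Give $b$ the sign of $\bar P-m$ and write $1/|b|=B+z$. Then
$N|\bar P-m|\le B\ell+z\ell+V/(2z)$ for all $z>0$. So
$N|\bar P-m|\le B\ell+\sqrt{2V\ell}$, which proves \eqref{eq:EB}. \qed

\section{Proofs of the lower bounds}

A valid procedure keeps its coverage for $\mu=\bar X_N$ when $X_1,\dots,X_N$ are exchangeable,
as one sees by conditioning on the unordered values.

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Put $\delta:=\eps/21$ and $M:=\delta^3L_0$, and take $L_0$ large in terms of $\delta$. The
symbols $\beta$ and $r$ refer to time $t$. Let $R^-$ and $R^+$ attain the endpoints of
$I_t(P,L_0)$, so that $r(\bar R^+-\bar R^-)=Nw_t(P,L_0)$. By Lemma~\ref{lem:kkt},
$R^-_x-P_x$ is nonnegative up to some point and nonpositive after it. The reverse holds for
$R^+$.

\paragraph{Step 1: bounding the likelihood ratios.}
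Modify each $R\in\{R^-,R^+\}$ as follows. Wherever $\log(R_x/Q_x)>M$, lower $R_x$ until
equality holds, or to zero if $P_x=0$. Here $Q$ is updated along with $R$. If the removed mass
is $\gamma$, then \eqref{eq:sep} gives $rM\gamma\le L_0$, that is, $r\gamma\le\delta^{-3}$.
Return this mass to points with $R_x<P_x$, without exceeding $P_x$. Finally, replace $R$ by
$(1-\delta)R+\delta P$.

Each operation moves every $R_x$ towards $P_x$ without passing it. So the sign patterns
persist, and $R^-$, $P$, $R^+$ are in increasing stochastic order. The modified distributions
satisfy
\[
D_t(P,R)\le(1-\delta)L_0,\qquad \log\frac{R_x}{Q_x}\le M,\qquad
\log\frac{P_x}{Q_x}\le\log\frac1\delta\le M,
\]
and $g:=r(\bar R^+-\bar R^-)\ge(1-\delta)\bigl(Nw_t(P,L_0)-2\delta^{-3}\bigr)$.

\paragraph{Step 2: change of measure.}
Let $\mathbb P:=P^{\otimes t}\otimes R^{\otimes r}$, $\mathbb Q:=Q^{\otimes N}$ and
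$Z:=\log(d\mathbb P/d\mathbb Q)$. Under $\mathbb P$, the mean of $Z$ is $D_t(P,R)$. For $u\le M$
we have $u^2\le(2+M)(u-1+e^{-u})$. This follows from Taylor's formula if $u\le0$, and from
$(2+u)e^{-u}\ge2-u$ if $u\ge0$. Each of the independent summands $u$ of $Z$ has
$\E e^{-u}\le1$, so $Z$ has variance at most $(2+M)L_0$. Since $\mathbb Q$ is exchangeable,
validity and Chebyshev's inequality give
\[
\mathbb P(\bar X_N\notin C'_t)\le\alpha e^{(1-\delta/2)L_0}+\mathbb P\bigl(Z>(1-\delta/2)L_0\bigr)
\le e^{-\delta L_0/2}+\frac{4(2+M)}{\delta^2L_0}\le5\delta .
\]

\paragraph{Step 3: coupling the two completions.}
Independently of the sample, draw $r$ i.i.d.\ pairs $Y_i^-\le Y_i^+$ with marginals $R^-$ and
$R^+$. The sum $\Gamma:=\sum_i(Y_i^+-Y_i^-)$ has mean $g$ and variance at most $g$. Outside an
event of probability at most $10\delta$, the set $C'_t$ contains the means of both completed
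populations, and then $N|C'_t|\ge\Gamma$. By Cauchy--Schwarz,
\[
N\,\E|C'_t|\ge(1-10\delta)g-\sqrt{10\delta g}\ge(1-20\delta)g-\tfrac14
\ge(1-\eps)Nw_t(P,L_0)-2\delta^{-3}-\tfrac14 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lil}}\label{app:lil}

The times with $v_t\le(L\log N)^8$ have weight $O(\log L+\log\log N)=o(\log N)$, and we discard
them. All $o(\cdot)$ terms below are uniform over the remaining times. We use Kolmogorov's
converse exponential inequality \cite[Lemma 8.1]{LT}: if a sum of independent centered
variables bounded by one has variance $b^2$, then it exceeds $zb$ with probability at least
$e^{-(1+o(1))z^2/2}$, uniformly as $z\to\infty$ and $z/b\to0$.

\paragraph{Step 1: conditional tails of $\mu$.}
We claim that on an event $T_t\in\F_t$ of probability $1-o(1)$, for each choice of sign,
\begin{equation}\label{eq:post}
\Pr\bigl(\pm(\mu-\bar X_t)\ge(1-\eps/2)\omega_t\bigm|\F_t\bigr)\ge p:=e^{-(1-\eps/2)L}.
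\end{equation}
Let $\psi(\theta):=\log\sum_xP_xe^{\theta x}$, so that $\psi''=\sigma^2(1+o(1))$ on the support
of the prior. Let $T_t$ be the event that $\bar X_t=\psi'(\hat\theta)$ for some
$|\hat\theta|\le1/\log N-t^{-1/4}$. With probability $1-o(1)$ we have both
$|\theta|\le1/\log N-2t^{-1/4}$ and $|\bar X_t-\psi'(\theta)|\le t^{-1/3}$. Hence
$\Pr(T_t)=1-o(1)$.

Put $z:=(1-\eps/3)\sqrt{2L}$, $z_1:=z\sqrt{r/N}$ and $z_2:=z\sqrt{t/N}$. On $T_t$, the posterior
density of $Z_1:=\sigma\sqrt t(\theta-\hat\theta)$ at $u$ is proportional to
$e^{-(1+o(1))u^2/2}$, on an interval containing $[-\sigma t^{1/4},\sigma t^{1/4}]$. Integrating
over $[z_1,z_1+1]$ gives $\Pr(Z_1\ge z_1\mid\F_t)\ge e^{-z_1^2/2-o(L)}$. Now let
$Z_2:=\sum_{i>t}(X_i-\psi'(\theta))/(\sigma\sqrt r)$. Kolmogorov's inequality, applied at
$\max\{z_2,L^{1/4}\}$, gives $\Pr(Z_2\ge z_2\mid\theta,\F_t)\ge e^{-z_2^2/2-o(L)}$. When both
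events occur,
\[
\mu-\bar X_t=\frac rN\bigl(\psi'(\theta)-\psi'(\hat\theta)\bigr)+\frac{\sigma\sqrt r}{N}Z_2
\ge(1-o(1))\,\sigma z\sqrt{\frac{r}{tN}}\ge(1-\eps/2)\,\omega_t .
\]
Since $z_1^2+z_2^2=z^2$ and $(1-\eps/3)^2<1-\eps/2$, this proves \eqref{eq:post} for large $N$.
The other sign is treated in the same way.

\paragraph{Step 2: separated scales.}
Let $B:=(5/(\eps\sigma))^2$. Among the remaining times that satisfy \eqref{eq:short}, choose
$t_1<\dots<t_k$ greedily, subject to $o_{t_{j+1}}\ge Bo_{t_j}$. The times $t$ with
$o_{t_j}\le o_t<Bo_{t_j}$ have weight at most $\log B+2$. It therefore suffices to show that
$k=o(\log N)$. For large $N$ we already have $k\le\log N\le e^L$.

Set $t_{k+1}:=N$, and let $E$ be the event that
$|\bar X_{t_{j+1}}-\mu|<\eps\omega_{t_j}/4$ for all $j\le k$. By Theorem~\ref{thm:tool} with
$\ell=4L$ and by \eqref{eq:pinsker}, $\Pr(|\bar X_t-\mu|>\omega_t/\sigma)\le e^{-3L}$ for each
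$t$. Since $\omega_t^2$ is proportional to $1/o_t$, we have
$\omega_{t_{j+1}}/\sigma\le\eps\omega_{t_j}/5$. Thus $\Pr(E^c)\le e^{-2L}$.

\paragraph{Step 3: adding up the errors.}
Define
\begin{align*}
G_j&:=T_{t_j}\cap\{|C'_{t_j}|\le2(1-\eps)\omega_{t_j}\},&
A_j&:=\{\dist(\mu,C'_{t_j})\ge\eps\omega_{t_j}/2\},\\
B_j&:=\{\dist(\bar X_{t_{j+1}},C'_{t_j})\ge\eps\omega_{t_j}/4\},&
U_j&:=\textstyle\bigcap_{i<j}B_i^c .
\end{align*}
Both $G_j$ and $U_j$ belong to $\F_{t_j}$. On $G_j$, the set $C'_{t_j}$ extends at most
$(1-\eps)\omega_{t_j}$ beyond $\bar X_{t_j}$ in one of the two directions. So
$\Pr(A_j\mid\F_{t_j})\ge p$ on $G_j$, by \eqref{eq:post}.

On $E$, the event $A_j$ implies $B_j$, and $B_j$ implies $\mu\notin C'_{t_j}$. It follows that
$\Pr(U_j^c)\le\alpha+e^{-2L}$, and hence $\Pr(U_j\cap G_j)\ge\eps-o(1)$ by \eqref{eq:short}. It
also follows that the events $U_j\cap A_j\cap E$ are disjoint, and that the CS fails on each of
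them. Therefore, for large $N$,
\[
\alpha\ge\sum_{j\le k}\bigl(p\Pr(U_j\cap G_j)-e^{-2L}\bigr)\ge kp\eps/2 .
\]
As $\alpha e^L=\log N$, we conclude that $k\le(2/\eps)e^{-\eps L/2}\log N=o(\log N)$. \qed

\subsection{Proof of Theorem~\ref{thm:bet}}\label{app:bet}

\paragraph{Step 1: the width of $C_t$.}
We have $\widehat\sigma_t\le\eta/2$, $\widehat d_t\le\eta\le1/s$ and $t\ge N/2$. By
\eqref{eq:EB},
\[
|C_t|\le2e^{1/L}\,\frac{\sqrt{L_0\ell_\star}+2\ell_\star}{Ns}\le\frac{6e^{1/L}\ell_\star}{Ns}.
\]
Here $L\ge\log20+\log8>5$, so $\ell_\star\le2.5L$ and $6e^{1/L}\ell_\star\le20L$.

\paragraph{Step 2: a law against which every bet is fair.}
Let $\Delta:=L_0/(40\log s)$ and $m:=\mu+\Delta/N$. Before draw $k\le t+1$ there are
$j=N-k+1$ items left. Let $P_k$ be their distribution and $p_k$ the fraction of them that equal
$\eta$. Then $m_k=\eta p_k+\Delta/j\in[0,1]$. Put $j_0:=rs^2$, so that $\eta^2j_0=L_0$. For
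$k\le t$, define a distribution $F_k$ with mean $m_k$ as follows.
\begin{enumerate}[(i)]
\item If $j>j_0$ and $|p_k-\frac12|\le\frac18$, start from $P_k$ and move mass $\Delta/(j\eta)$
from $0$ to $\eta$. This mass is at most $\eta\le\frac18$, so $F_k$ gives $\eta$ a probability
in $[\frac38,\frac34]$. Bounding relative entropy by the $\chi^2$ divergence,
$\KL(P_k\|F_k)\le6\Delta^2/(j\eta)^2$.
\item Otherwise let $F_k:=(1-\gamma)P_k+\gamma\delta_1$, where
$\gamma:=\Delta/(j(1-\eta p_k))\le2\Delta/j\le\frac12$. Then
$\KL(P_k\|F_k)=-\log(1-\gamma)\le4\Delta/j$.
\end{enumerate}
Let $\mathbb P$ be the true law of $X_1,\dots,X_t$. Let $\mathbb Q$ draw $X_k$ from $F_k$ for
$k\le t$, halting after the first $1$. Until then, its history is possible under $\mathbb P$, so
$F_k$ is defined. Under $\mathbb Q$, the stopped process $M(m)$ is a nonnegative
supermartingale. By Ville's inequality, the event $A$ that it reaches $1/\alpha$ by time $t$
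has $\mathbb Q(A)\le\alpha$.

\paragraph{Step 3: the bettor often fails to reject $m$.}
Under $\mathbb P$, $p_k$ has mean $\frac12$ and variance at most $1/(4j)$. Hence
$|p_k-\frac12|>\frac18$ has probability at most $16/j$. By the chain rule, and since $s\ge8$,
\[
\KL(\mathbb P\|\mathbb Q)\le\sum_{r<j\le j_0}\frac{4\Delta}{j}
+\sum_{j>j_0}\frac{64\Delta+6\Delta^2/\eta^2}{j^2}
\le8\Delta\log s+\frac{128\Delta}{j_0}+\frac{12\Delta^2}{L_0}\le\frac{L_0}{4}.
\]
Data processing gives $\mathbb P(A)L_0-\log2\le L_0/4$, so
$\mathbb P(A)\le\frac14+\frac{\log2}{\log20}<0.49$. Thus $m\in C'_t$ with probability more than
$0.51$. Also $\mu\in C'_t$ with probability at least $0.95$, again by Ville's inequality. With
probability at least $0.45$ both hold, and then $|C'_t|\ge\Delta/N$. \qed

\end{document}
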